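# Global Stability of Heterogeneous Congestion Control without a Common Multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

When several congestion control protocols share a network, sources on the same link see different prices for it, and the network no longer solves a common optimization problem. Existing theory treats the existence, uniqueness and local stability of equilibria. It leaves open whether a bound on the disagreement between protocols can guarantee global stability for all utilities and capacities.

This work shows that it can. Consider $L$ links with equal gains, routes of at most $h$ hops, and price maps with slopes in $[1,1+\delta]$. Every trajectory of the dual algorithm converges if $\delta\le(h+1)^{-(L+1)/2}$. For $3\le h\le L$ this is sharp up to a factor $e^{O(L)}$, so for unrestricted routes the threshold is $L^{-L/2}e^{O(L)}$. A smaller tolerance, depending only on $L$, works for arbitrary link gains. The proof splits each source's price into a common reference and a deviation, an idea taken from equilibrium seeking without multiplier sharing.

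I also show that the slope ratio $2^{1/L}$, given in the literature as sufficient for uniqueness and local stability, guarantees neither. Exponentially small heterogeneity can even make a unique equilibrium unstable.

## 1 Introduction

Congestion control is commonly analyzed as a price mechanism [1, 2]. A link raises its price when it is overloaded, and a source lowers its rate when its route becomes expensive. If all sources see the same prices, these prices are Lagrange multipliers and their dynamics descend a convex function. Convergence follows on every network.

Real protocols do not all see the same prices. For example, one source may react to queueing delay at a link while another reacts to packet loss there. Tang, Wang, Low and Chiang [3] modeled this by letting each protocol observe its own increasing function of the link price. The convex function is then lost, and there can be several equilibria.

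The results of [3, 4] on sufficiently similar protocols concern uniqueness and local stability. They leave the following question, for which I know of no earlier answer on general networks.

> Is there a bound on heterogeneity, depending only on the size of the network, under which the dual algorithm converges from every initial condition? If so, how large can it be?

The bound must be independent of the utilities. A perturbation argument around a fixed network does not provide this, because the sensitivities of different sources can differ by arbitrarily large factors.

### 1.1 Overview of the Paper

My starting point is the work of Yin [5] on games whose agents keep private multipliers for shared constraints. Yin writes each private multiplier as a reference multiplier plus a deviation, and treats the deviations as an input to a monotone system. A heterogeneous network has the same structure, except that its deviations are fed back from the state. I bound the gain of the monotone system uniformly over all utilities and then close this loop.

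The main results are:

1. Bounded heterogeneity implies global convergence, with prices moving at speed $O(1/t)$ (Theorem 1).
2. For equal link gains, the largest tolerable heterogeneity is $h^{-L/2}e^{O(L)}$ (Corollary 1).
3. The ratio $2^{1/L}$ fails on an explicit network of eleven links (Example 1).
4. With exponentially small heterogeneity, a network can have a unique equilibrium to which almost no trajectory converges (Theorem 3).

## 2 Heterogeneous Congestion Control

### 2.1 Introduction

The single-protocol theory goes back to [1, 2]. For several protocols, [3] proved that equilibria exist and are generically finite and odd in number. It also stated a similarity condition for uniqueness, whose explicit form lets the slopes of the price maps at link $l$ range over $[a_l,2^{1/L}a_l]$. Local stability under the same condition was stated in [4], and a game formulation was given in [6].

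In a separate line of work, [5, 7] studied private multipliers that integrate a common constraint residual. Their deviations are constant for equality constraints and nonincreasing for inequality constraints. The bounded-input bounded-output estimates of [5] were developed into an input-to-state analysis in [8]. The constants in those estimates depend on the cost functions. Table 1 compares these settings.

| Setting | Work | Deviations | Scope |
|---|---|---|---|
| One protocol | [1, 2] | Zero | Global convergence |
| Private multipliers | [5, 7, 8] | Constant or monotone | Global analysis for given costs |
| Several protocols | [3, 4] | Depend on the state | Equilibria and local stability |
| Several protocols | This paper | Depend on the state | Global convergence for all utilities |

*Table 1: Existing results and the present setting.*

Two further tools come from elsewhere. Invariant convex bodies adapted to finitely many directions are used for the Skorokhod problem [9, 10] and for products of projections and relaxation methods [11, 12, 13, 14]. In particular, intersecting cylinders around subspaces is a known construction [9, 13]. What I add to it are two choices of radii: one attains the sharp order, and the other removes the dependence on the link gains. The sharp counterexamples use the ill-conditioned matrices of Alon and Vu [15].

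### 2.2 The Network Model

There are $L$ links and finitely many sources. Link $l$ has capacity $c_l>0$, gain $\gamma_l>0$ and price $p_l\ge0$. Source $s$ has a nonempty route of at most $h$ links, identified with its indicator vector $r_s\in\{0,1\}^L$. For each link on its route it has a price map $m_{sl}:[0,\infty)\to[0,\infty)$, and it sends at a rate given by a demand function $x_s$. Route prices and link loads are
$$
q_s(p)=\sum_{l\in r_s}m_{sl}(p_l),\qquad y(p)=\sum_s x_s(q_s(p))\,r_s .
$$
The dual algorithm is
$$
\dot p_l=\gamma_l\,[\,y_l(p)-c_l\,]^+_{p_l},\tag{1}
$$
where $[a]^+_b$ equals $a$ if $b>0$ and $\max\{a,0\}$ if $b=0$.

**Definition 1 (Heterogeneity).** A network has heterogeneity at most $\delta$ if every price map satisfies
$$
1\le\frac{m_{sl}(a)-m_{sl}(b)}{a-b}\le1+\delta\qquad\text{for all }a\ne b .
$$

Slopes in $[a_la'_s,(1+\delta)a_la'_s]$ reduce to this case. One replaces $p_l$ by $a_lp_l$ and $\gamma_l$ by $a_l\gamma_l$, and absorbs $a'_s$ into $x_s$.

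**Assumption 1.** Each $x_s:(0,\infty)\to[0,\infty)$ is continuous and nonincreasing, and tends to $0$ at infinity. In addition, one of the following holds.

- (a) Each $x_s$ extends continuously to $0$. The price space is $\mathcal P=[0,\infty)^L$.
- (b) Each link $l$ carries a one-link source with $x_s(m_{sl}(a))>c_l$ for all small $a>0$. The price space is $\mathcal P=(0,\infty)^L$.

Assumption 1 is in force throughout. Case (b) admits the utilities $w_s\log x$, whose demands are $w_s/q$. In this case, a network with $C^1$ data is *regular* if $\partial y/\partial p$ is nonsingular at every equilibrium.

A trajectory is an absolutely continuous curve in $\mathcal P$ satisfying (1) almost everywhere. Trajectories exist locally from every initial point. In case (a) this is Henry's existence theorem for continuous fields projected on a closed convex set [16], and in case (b) it is Peano's theorem. Since $q_s(p)\ge p_l$ for $l\in r_s$, we have $y_l<c_l$ whenever $p_l$ is large. In case (b), also $y_l>c_l$ whenever $p_l$ is small. Each trajectory therefore stays in a compact subset of $\mathcal P$ and extends to all $t\ge0$.

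### 2.3 Equilibria and Private Multipliers

An equilibrium of (1) is a price vector with $y(p)\le c$ and $p_l(y_l(p)-c_l)=0$ for all $l$. Suppose that $m_{sl}(0)=0$ and that $x_s(q)$ maximizes $U_s(x)-qx$ for a concave utility $U_s$. Consider the game in which each source maximizes its utility subject to the shared capacity constraints. At an equilibrium, the numbers $m_{sl}(p_l)$ are KKT multipliers for source $s$, so the rates form a generalized Nash equilibrium [17].

With one protocol, the multipliers agree and the equilibrium is variational. With several protocols, they are private multipliers in the sense of [5].

## 3 Global Stability under Bounded Heterogeneity

I first write the difference of two trajectories as a single-protocol system driven by deviations. I then bound the gain of that system, first for comparable link gains and then for arbitrary ones. The last subsection closes the loop.

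### 3.1 Preliminaries

After relabeling the links and changing the unit of time, assume
$$
1=\gamma_1\le\dots\le\gamma_L=\vartheta .
$$
Thus $\vartheta$ is the ratio of the largest gain to the smallest. Put $\Gamma=\operatorname{diag}(\gamma_l)$, $\langle u,v\rangle=u^\top\Gamma^{-1}v$ and $\|u\|^2=\langle u,u\rangle$, so that $r^\top u=\langle\Gamma r,u\rangle$. The vector $|u|$ has entries $|u_l|$, and $[k]=\{1,\dots,k\}$. Let $\mathcal D$ be the set of nonzero $0/1$ vectors with at most $h$ ones. It contains all routes and all unit vectors $e_l$.

For a subspace $W\subseteq\mathbb R^L$, let $P_W$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\Gamma W$. Put $Q_W=I-P_W$ and $d(r,W)=\|Q_W\Gamma r\|$. If $r\notin W$ and $W'=W+\mathbb Rr$, then $P_{W'}-P_W$ projects onto the line through $Q_W\Gamma r$. Hence
$$
\|Q_Wu\|^2-\|Q_{W'}u\|^2=\frac{(r^\top Q_Wu)^2}{d(r,W)^2}.\tag{2}
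$$

### 3.2 Reference Prices and Deviations

**Lemma 1 (Deviation Form).** *Let $p$ and $p'$ be trajectories of a network with heterogeneity at most $\delta$, and let $u=p-p'$. For almost every $t$ there are real numbers $f_i,\Delta_i$ such that*
$$
\dot u=-\sum_i f_i\,\Gamma r_i,\qquad f_i\,(r_i^\top u+\Delta_i)\ge0,\qquad|\Delta_i|\le\tfrac{\delta}{2}\,r_i^\top|u| .\tag{3}
$$
*Here $i$ ranges over the sources and the links, with $r_i=e_l$ for link $l$.*

*Proof of Lemma 1.* Take $(1+\delta/2)p_l$ as the reference multiplier of link $l$. The deviation $m_{sl}(p_l)-(1+\delta/2)p_l$ is $(\delta/2)$-Lipschitz in $p_l$. Therefore
$$
q_s(p)-q_s(p')=(1+\delta/2)(r_s^\top u+\Delta_s),
$$
with $\Delta_s$ bounded as in (3). Set $f_s=x_s(q_s(p'))-x_s(q_s(p))$. The sign condition holds because $x_s$ is nonincreasing.

For the projection, write $[y_l-c_l]^+_{p_l}=y_l-c_l+n_l$, where $n_l\ge0$ and $n_lp_l=0$. Define $n'_l$ likewise for $p'$. Set $f_l=n'_l-n_l$ and $\Delta_l=0$. Then $f_lu_l=n'_lp_l+n_lp'_l\ge0$. ∎

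The utilities enter (3) only through the magnitudes of the $f_i$, which may be arbitrary. I therefore look for a set that traps $u$ under small deviations for reasons of sign alone.

Let $\mathcal W$ be a finite family of subspaces containing $\{0\}$ and $\mathbb R^L$. Let $(b_W)_{W\in\mathcal W}$ be numbers with $b_W<b_{\mathbb R^L}$ for $W\ne\mathbb R^L$. Put
$$
\rho_W=(b_{\mathbb R^L}-b_W)^{1/2},\qquad\mathcal B=\{u:\ \|Q_Wu\|\le\rho_W\text{ for all }W\in\mathcal W\}.
$$
Call $W$ *tight* at $u\in\mathcal B$ if $\|Q_Wu\|=\rho_W$. The space $\mathbb R^L$ is always tight.

**Definition 2 (Gain Certificate).** These data form a certificate of gain $G$ if the following hold for all $u\in\mathcal B$ and $r\in\mathcal D$.

- (C1) If $W$ is tight at $u$ and $r\notin W$, then $|r^\top Q_Wu|\ge|r^\top P_Wu|+1$.
- (C2) $r^\top|u|\le G$.

Condition (C1) will ensure that deviations smaller than $1$ cannot push $u$ out of $\mathcal B$. Condition (C2) bounds the output on $\mathcal B$.

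Both constructions below use the following observation. If $W$ is tight at $u\in\mathcal B$, then $\|Q_Xu\|^2-\|Q_Wu\|^2\le b_W-b_X$ for all $X\in\mathcal W$. By Pythagoras and (2),
$$
\|P_Wu\|^2-\|P_Xu\|^2\le b_W-b_X\qquad(X\in\mathcal W),\tag{4}
$$
$$
(r^\top Q_Wu)^2\ge d(r,W)^2\,(b_{W'}-b_W)\qquad(r\notin W,\ W'=W+\mathbb Rr\in\mathcal W).\tag{5}
$$

### 3.3 Links with Comparable Gains

**Lemma 2 (Volume Certificate).** *There is a certificate of gain $G=(\vartheta h+1)^{(L+1)/2}$.*

*Proof of Lemma 2.*

**1. The weights.** Let $\mathcal W$ consist of the spans of subsets of $\mathcal D$. Let $\operatorname{vol}(W)$ be the minimum of $\det(A^\top\Gamma A)^{1/2}$ over matrices $A$ whose columns lie in $\mathcal D$ and form a basis of $W$. Set $\operatorname{vol}(\{0\})=1$. Since $A^\top\Gamma A\succeq A^\top A$ and $\det(A^\top A)$ is a positive integer, $\operatorname{vol}(W)\ge1$. Define
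$$
M=(\vartheta h+1)^{1/2},\qquad b_W=\frac{M^{2\dim W}}{\operatorname{vol}(W)^2}.
$$

Let $r\in\mathcal D\setminus W$, $W'=W+\mathbb Rr$ and $d=d(r,W)$. Appending $r$ to a minimizing basis of $W$ gives $\operatorname{vol}(W')\le d\operatorname{vol}(W)$, so
$$
d^2\,b_{W'}\ge M^2\,b_W.\tag{6}
$$
Moreover,
$$
d^2+\|P_W\Gamma r\|^2=r^\top\Gamma r\le M^2-1.\tag{7}
$$
Hence $b_{W'}>b_W$. Adding unit vectors one at a time shows that $b_W<b_{\mathbb R^L}$ for every proper $W$.

**2. Condition (C1).** Let $W$ be tight at $u$. Inequality (4) with $X=\{0\}$ gives $\|P_Wu\|^2+1\le b_W$. By Cauchy–Schwarz and (7),
$$
\big(|r^\top P_Wu|+1\big)^2\le\big(\|P_W\Gamma r\|^2+1\big)\big(\|P_Wu\|^2+1\big)\le(M^2-d^2)\,b_W .
$$
By (5) and (6), the right side is at most $(r^\top Q_Wu)^2$.

**3. Condition (C2).** On $\mathcal B$ we have $\|u\|\le\rho_{\{0\}}\le M^L$. Therefore $r^\top|u|\le\|\Gamma r\|\,\|u\|\le M^{L+1}$. ∎

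**Remark 1.** A single distance $d(r,W)$ can be exponentially small in $L$. Weights depending only on $\dim W$ would pay for the worst such distance in every dimension. Dividing by the volume makes these losses telescope.

### 3.4 Links with Arbitrary Gains

**Lemma 3 (Lexicographic Certificate).** *For all link gains there is a certificate of gain $G=2^{L4^L}$.*

*Proof of Lemma 3.*

**1. The subspaces.** Let $E_k=\operatorname{span}(e_1,\dots,e_k)$ and $E_0=\{0\}$. The *pivot* of a nonzero vector is the index of its last nonzero entry. Put $N_k=2^{2^{L-k}-1}$, so that $N_L=1$ and $N_{k-1}=2N_k^2$. Call an integer vector with pivot $k$ *small* if its entries have absolute value at most $N_k$.

Let $\mathcal W$ consist of the subspaces that have a basis of small vectors with distinct pivots. Write $I(W)$ for the set of these pivots. It is the set of pivots of all nonzero vectors of $W$, so it does not depend on the basis. The space $W\cap E_k$ belongs to $\mathcal W$ and has pivot set $I(W)\cap[k]$.

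Let $r\in\mathcal D\setminus W$ and $W'=W+\mathbb Rr$. The vector $r$ is small. If a small vector $a\in W'\setminus W$ has the same pivot $k$ as a basis vector $w$ of $W$, then $w_ka-a_kw$ is a small vector of $W'\setminus W$ with a lower pivot. Repeating this step shows that $W'\in\mathcal W$ and $I(W')=I(W)\cup\{i\}$ for a new index $i$.

**2. A distance bound.** Put $\kappa=2^{2^L}$. Then $\kappa\ge L^2+1$, and every small vector has Euclidean length at most $\kappa$. We have
$$
d(r,W)^2=\min_{w\in W}\sum_l\gamma_l(r_l-w_l)^2\ge\gamma_i\min_{w\in W}\sum_{l\ge i}(r_l-w_l)^2 .
$$
Truncate all vectors to the coordinates $i,\dots,L$. The truncation of $W$ has a basis of at most $L-1$ integer vectors of length at most $\kappa$. The truncation of $r$ lies outside it, since otherwise $W'\cap E_{i-1}$ would be larger than $W\cap E_{i-1}$.

The last minimum is therefore a ratio of Gram determinants. Its numerator is a positive integer, and its denominator is at most $\kappa^{2(L-1)}$ by Hadamard's inequality. Thus
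$$
d(r,W)^2\ge\gamma_i\,\kappa^{-2(L-1)}.\tag{8}
$$

**3. The weights.** Put $M=\kappa^L$ and
$$
T(I)=M^{\sum_{k\in I}2^{L-k}},\qquad b_W=\sum_{k\in I(W)}\frac{T(I(W)\cap[k])^2}{\gamma_k}.
$$
Write $I=I(W)$. In passing from $W$ to $W'$, no existing term decreases. For the new term, $T(I(W')\cap[i])\ge M\,T(I)$, because $2^{L-i}=1+\sum_{k>i}2^{L-k}$. Hence
$$
b_{W'}-b_W\ge M^2T(I)^2/\gamma_i>0 .
$$
As before, $b_W<b_{\mathbb R^L}$ for proper $W$. If $W$ is tight at $u\in\mathcal B$, then (5) and (8) give
$$
|r^\top Q_Wu|\ge\kappa\,T(I).\tag{9}
$$

**4. Conditions (C1) and (C2).** Let $W$ be tight at $u\in\mathcal B$, allowing $W=\mathbb R^L$. Gram–Schmidt in order of increasing pivots gives a $\langle\cdot,\cdot\rangle$-orthonormal basis $(\nu_k)_{k\in I}$ of $\Gamma W$ with $\nu_k\in E_k$. Apply (4) with $X=W\cap E_{k-1}$. Since the gains are sorted,
$$
\langle\nu_k,u\rangle^2\le\sum_{j\in I,\ j\ge k}\frac{T(I\cap[j])^2}{\gamma_j}\le\frac{L\,T(I)^2}{\gamma_k}.
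$$
For $a\in[-1,1]^L$, Cauchy–Schwarz gives $(a^\top\nu_k)^2\le\sum_{l\le k}\gamma_l\le L\gamma_k$. The gains cancel in the product, and summing over $k\in I$ yields
$$
|a^\top P_Wu|\le L^2\,T(I).\tag{10}
$$
Now (C1) follows from (9), (10) and $\kappa\ge L^2+1$. For (C2), take $W=\mathbb R^L$ and let $a$ be the sign vector of $u$. This gives $\sum_l|u_l|\le L^2M^{2^L-1}\le M^{2^L}=2^{L4^L}$. ∎

### 3.5 Convergence Analysis

Given a certificate, define
$$
V_W(u)=\frac{\|Q_Wu\|}{\rho_W}\quad(W\ne\mathbb R^L),\qquad V(u)=\max_{W\ne\mathbb R^L}V_W(u).
$$
Since $\{0\}\in\mathcal W$, the function $V$ is a norm, and its unit ball is $\mathcal B$. Part (i) of the next lemma closes the feedback loop. Part (ii) excludes oscillation: the difference of two trajectories cannot average out unless its norm drops.

**Lemma 4 (Lyapunov Analysis).** *For a certificate of gain $G$ there is $\varepsilon\in(0,\tfrac12]$ with the following property. If the heterogeneity is at most $1/G$ and $u$ is the difference of two trajectories, then:*

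- *(i) $V(u(t))$ is nonincreasing.*
- *(ii) If $t_0<t_1$ and $V(u(t_1))>(1-\varepsilon)V(u(t_0))$, then*
$$
V\Big(\int_{t_0}^{t_1}u(t)\,dt\Big)\ge\tfrac12(t_1-t_0)\,V(u(t_1)).
$$

*Proof of Lemma 4.*

**1. Dissipation of nearly maximal pieces.** By (C1), homogeneity and compactness of $\{V=1\}$, there is $\varepsilon>0$ such that
$$
V_W(u)\ge(1-\varepsilon)V(u)>0\tag{11}
$$
implies $|r^\top Q_Wu|\ge|r^\top P_Wu|+\tfrac34V(u)$ for all $r\in\mathcal D\setminus W$. Put
$$
\beta=\frac{3}{4\sqrt{\vartheta h}\,\max_W\rho_W},
$$
and decrease $\varepsilon$ so that $\varepsilon\le\min\{1/2,\beta/4\}$.

Consider a time at which (3) and (11) hold. By (C2), $|\Delta_i|\le\tfrac12V(u)$. If $r_i\notin W$, it follows that $r_i^\top u+\Delta_i$ is nonzero and has the sign of $r_i^\top Q_Wu$. Hence
$$
f_i\,r_i^\top Q_Wu\ge\tfrac34V(u)\,|f_i| .
$$
If $r_i\in W$, then $Q_W\Gamma r_i=0$. Put $z=Q_Wu$ and $F=\sum_{r_i\notin W}|f_i|$. We have $\|\dot z\|\le\sqrt{\vartheta h}\,F$ and $0<\|z\|\le\rho_WV(u)$. Therefore
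$$
\frac{d}{dt}\|z\|=-\frac{1}{\|z\|}\sum_{r_i\notin W}f_i\,r_i^\top z\le-\frac{3F}{4\rho_W}\le-\beta\,\|\dot z\|.\tag{12}
$$

**2. Part (i).** The functions $V(u(t))$ and $V_W(u(t))$ are absolutely continuous. Take a time $t>0$ at which they are all differentiable and (3) holds. If $u(t)=0$, then $V(u(\cdot))$ has a minimum at $t$ and its derivative is zero. Otherwise its derivative equals that of a maximal piece, which is nonpositive by (12).

**3. Part (ii).** Choose $W$ with $V_W(u(t_1))=V(u(t_1))$. The set
$$
\{t\in[t_0,t_1]:\ V_W(u(t))>(1-\varepsilon)V(u(t_0))\}
$$
is relatively open and contains $t_1$. By (i), condition (11) holds on it. So $V_W(u(t))$ is nonincreasing on the component containing $t_1$. The left endpoint of that component then belongs to the set, and must be $t_0$.

Thus (12) holds almost everywhere on $[t_0,t_1]$. On this interval, (i) also gives $\|z(t)\|\le\|z(t_1)\|/(1-\varepsilon)$. Integrating (12),
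$$
\|z(t)-z(t_1)\|\le\frac{\|z(t)\|-\|z(t_1)\|}{\beta}\le\frac{2\varepsilon}{\beta}\|z(t_1)\|\le\tfrac12\|z(t_1)\| .
$$
Hence $\|\int_{t_0}^{t_1}z\,dt\|\ge\tfrac12(t_1-t_0)\|z(t_1)\|$. Dividing by $\rho_W$ proves (ii). ∎

**Theorem 1 (Global Stability).** *Suppose that Assumption 1 holds and that the heterogeneity is at most*
$$
\max\Big\{(\vartheta h+1)^{-(L+1)/2},\ 2^{-L4^L}\Big\}.
$$
*There are a norm $V$ and a constant $C$, depending only on $L$, $h$ and the link gains, such that:*

1. *The $V$-distance between any two trajectories is nonincreasing. In particular, trajectories are unique and every equilibrium is Lyapunov stable.*
2. *Every trajectory converges to an equilibrium. For every equilibrium $p^\star$ and almost every $t>0$,*
$$
V(\dot p(t))\le C\,V(p(0)-p^\star)/t .
$$
3. *The set of equilibria is connected. It is a single globally asymptotically stable point if the network is regular, or if every link carries a one-link source with strictly decreasing demand.*

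*Proof of Theorem 1.* Use whichever of Lemmas 2 and 3 gives the smaller gain. Statement 1 is Lemma 4(i).

**1. Decay of the velocity.** Fix a trajectory $p$, and let $D<\infty$ be its diameter in the norm $V$. For $\tau>0$, put $u(t)=p(t+\tau)-p(t)$, which is a difference of trajectories. We have
$$
V\Big(\int_{t_0}^{t_1}u\,dt\Big)=V\Big(\int_0^\tau\big(p(t_1+a)-p(t_0+a)\big)\,da\Big)\le\tau D .
$$
Fix $\bar t>0$ and let $S=\max_{0\le t\le\bar t}\,t\,V(u(t))$. For $t\in(0,\bar t]$, apply Lemma 4(ii) with $t_1=t$ and $t_0=(1-\varepsilon/2)t$. If its hypothesis holds, then $tV(u(t))\le4\tau D/\varepsilon$. If it fails, then
$$
tV(u(t))\le\frac{1-\varepsilon}{1-\varepsilon/2}\,S .
$$
The last factor is less than $1$, so $S\le4\tau D/\varepsilon$. Since $\bar t$ was arbitrary,
$$
V(p(t+\tau)-p(t))\le\frac{4\tau D}{\varepsilon t}\qquad(t,\tau>0).\tag{13}
$$

**2. Convergence.** By compactness, $p(t_n)\to\bar p\in\mathcal P$ along some sequence $t_n\to\infty$. By statement 1, $p(t_n+\tau)$ converges to the value at time $\tau$ of the trajectory starting at $\bar p$. By (13), it also converges to $\bar p$. Thus $\bar p$ is an equilibrium. The distance $V(p(t)-\bar p)$ is nonincreasing and tends to zero along $t_n$, so $p(t)\to\bar p$.

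For any equilibrium $p^\star$, statement 1 gives $D\le2V(p(0)-p^\star)$. Dividing (13) by $\tau$ and letting $\tau\to0$ proves the rate with $C=8/\varepsilon$.

**3. The equilibrium set.** The map $p(0)\mapsto\lim_{t\to\infty}p(t)$ is nonexpansive and maps the convex set $\mathcal P$ onto the equilibrium set. That set is therefore connected. In a regular network equilibria are isolated, so there is only one.

Finally, suppose that every link has a strictly decreasing one-link demand and that $u\ne0$ is the difference of two equilibria. For a maximal piece $W$, (12) forces $F=0$. Choose $e_l\notin W$, and let $s$ be such a source on link $l$. Step 1 of Lemma 4 shows that $r_s^\top u+\Delta_s\ne0$. Hence $f_s\ne0$, a contradiction. ∎

**Remark 2.** With one protocol, a $1/t$ velocity bound is the classical regularizing effect of convex gradient flows [18]. Theorem 1 obtains such a bound without a potential. Its constants do not depend on the utilities, the capacities or the number of sources.

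## 4 Sharpness of the Heterogeneity Bound

I now construct networks in which the routing amplifies a small deviation enough to destroy stability.

### 4.1 Preliminaries

**Definition 3 (Amplifier).** An $(n,h,g)$-amplifier, with $g>0$, is a set of $n-1$ routes on $n$ links, each of at most $h$ hops, with the following property. The solutions of $r^\top v=0$ for all these routes are the multiples of one vector $v$, and three distinct links, labeled $\mathrm{in}$, $+$ and $-$, satisfy
$$
v_{\mathrm{in}}=1,\qquad v_+=g,\qquad v_-=-g .
$$

Alon and Vu [15] proved that for every $k$ there is an invertible $k\times k$ matrix with entries in $\{0,1\}$ whose inverse has an entry of absolute value at least $k^{k/2}2^{-k(2+o(1))}$. In particular, there is an absolute constant $\alpha_0\in(0,1]$ such that this entry can be taken at least $(\alpha_0k)^{k/2}$ in absolute value for all $k\ge1$.

**Lemma 5 (Existence of Amplifiers).**

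- *(a) For $n\ge4$ there is an $(n,3,g)$-amplifier with $g\ge1.46^{\,n-4}$.*
- *(b) For $3\le h\le n$ there is an $(n,h,g)$-amplifier with $g\ge(\alpha h)^{n/2}$, where $\alpha=\alpha_0/18$.*

*Proof of Lemma 5.* In both cases link $1$ is the input and $v_1=1$.

**1. Three hops.** Take the routes $\{1,2\}$, $\{2,3\}$, $\{l-3,l-1,l\}$ for $4\le l\le n-1$, and $\{n-1,n\}$. They determine $v$ from $v_1$, with alternating signs. We have $|v_1|=|v_2|=|v_3|=1$ and $|v_l|=|v_{l-1}|+|v_{l-3}|$ for $4\le l\le n-1$. Since $1.46^3\le1.46^2+1$, induction gives $|v_{n-1}|\ge1.46^{\,n-4}$. Finally, $v_n=-v_{n-1}$.

**2. Longer routes.** Split the links $2,\dots,n-1$ into $k=\lceil(n-2)/(h-1)\rceil$ nonempty blocks of sizes $n_j\le h-1$. On block $j$, use the rows of an Alon–Vu matrix $A_j$ as routes. If $(A_j^{-1})_{ab}$ is its large entry, call link $a$ of the block its output. Add the output of the preceding block to route $b$, using link $1$ for the first block. Add one last route consisting of the final output and link $n$.

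These routes determine $v$ from $v_1$, and block $j$ multiplies the preceding output by $-(A_j^{-1})_{ab}$. Since $h-1\le2(n-2)$, we have $k\le3(n-2)/(h-1)$. The average block size is therefore at least $(h-1)/3\ge2h/9$. By convexity of $x\log x$,
$$
g\ge\prod_j(\alpha_0n_j)^{n_j/2}\ge(2\alpha_0h/9)^{(n-2)/2}\ge(\alpha_0h/18)^{n/2},
$$
where the last step uses $h\le2^n$. ∎

To build a network, take $J\in\{1,3\}$ disjoint copies of an amplifier with $h\ge3$, indexed by $j$ modulo $J$. There are $L=Jn$ links, all with gain $1$. Let $v^j$ be the null vector of copy $j$, extended by zero. Add the *closing routes*
$$
\bar r_j=\{\mathrm{in}_{j+1},\,+_j,\,-_j\}.
$$
Fix $\sigma\in\{+1,-1\}$, and let $\ell_j$ be the link $+_j$ or $-_j$ accordingly.

Place one source on each amplifier route, one on each closing route, and a one-link source on each link. Assign them sensitivities $k_s=1$, $k_s=\mu>0$ and $k_s=\eta>0$, respectively. Every price map is the identity, except that closing source $j$ sees $p+\psi(p)$ at link $\ell_j$. Here $\psi$ is smooth, with
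$$
\psi(0)=0,\qquad0\le\psi'\le\delta,\qquad\psi'(1)=\delta .
$$
Give source $s$ the utility $w_s\log x$ with $w_s=k_sq_s(\mathbf 1)^2$, and set $c=y(\mathbf 1)$. This network satisfies Assumption 1(b), has heterogeneity at most $\delta$, and has the equilibrium $\mathbf 1$.

Let $R$ be the $L\times L$ matrix whose columns are the amplifier and closing routes, and let $K$ be the diagonal matrix of their sensitivities. For $\theta\in[0,\delta]^J$, obtain $R_\theta$ from $R$ by replacing $\bar r_j$ with $\bar r_j+\theta_je_{\ell_j}$. With $A_\theta=RKR_\theta^\top$,
$$
-\frac{\partial y}{\partial p}(\mathbf 1)=A_{\delta\mathbf 1}+\eta I.\tag{14}
$$

**Lemma 6 (Slow Modes).** *As $\mu\to0$, exactly $L-J$ eigenvalues of $A_{\delta\mathbf 1}$ have positive limits. The others are*
$$
\mu\,\frac{1+\sigma\delta g\,\omega}{v^\top v}+o(\mu),\qquad\omega^J=1 .
$$

*Proof of Lemma 6.* Write $A_{\delta\mathbf 1}=H_0+\mu H_1$. Here $H_0$ is the sum of $rr^\top$ over the amplifier routes, and $H_1=\sum_j\bar r_j(\bar r_j+\delta e_{\ell_j})^\top$. The matrix $H_0$ is symmetric positive semidefinite, and its kernel has the Euclidean-orthogonal basis $(v^j)$.

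By first-order perturbation of a semisimple eigenvalue [19, Chapter II, §2.3], the eigenvalues near zero are $\mu\lambda+o(\mu)$, where $\lambda$ runs over the eigenvalues of the compression of $H_1$ to this kernel. Now $\bar r_j^\top v^i$ is $1$ for $i=j+1$ and $0$ otherwise. Also $e_{\ell_j}^\top v^i$ is $\sigma g$ for $i=j$ and $0$ otherwise. The compression is therefore $(I+\sigma\delta g\,\Pi)/v^\top v$, where $\Pi$ is the cyclic shift of order $J$. ∎

### 4.2 Multiple Equilibria

**Theorem 2 (Loss of Uniqueness).** *Suppose that an $(L,h,g)$-amplifier exists with $h\ge3$, and let $\delta>1/g$. Then there is a regular network with $L$ links, routes of at most $h$ hops, equal gains and logarithmic utilities that has at least three equilibria, one of them unstable. All its price maps are the identity except one, which is $p\mapsto(1+\delta)p$.*

*Proof of Theorem 2.* Take $J=1$, $\sigma=-1$ and $\psi(p)=\delta p$. Choose $\mu$ small and then $\eta$ small. By Lemma 6, the matrix (14) has one negative eigenvalue, and all its other eigenvalues have positive real part. So the equilibrium is unstable and $\det(-\partial y/\partial p)<0$ there.

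By Sard's theorem, an arbitrarily small change of $c$ makes the network regular. By the inverse function theorem, an equilibrium with the same two properties survives this change.

For small $a>0$, we have $c_l-y_l<0$ when $p_l\le a$, and $c_l-y_l>0$ when $p_l\ge1/a$. The linear homotopy from $c-y(p)$ to $p-\mathbf 1$ thus has no zero on the boundary of $[a,1/a]^L$, and $c-y$ has Brouwer degree $1$ on this box. The signs of $\det(-\partial y/\partial p)$ at the equilibria sum to $1$. One sign is negative, so at least two are positive. ∎

**Example 1 (Eleven Links).** For $n=11$, Lemma 5(a) gives
$$
v=(1,-1,1,-2,3,-4,6,-9,13,-19,19),
$$
so $g=19$. The closing route is $\{1,10,11\}$. Let its source see $\tfrac{17}{16}p_{10}$ at link $10$. Along $v$, the sum of the link prices on this route increases at rate $1$. The price seen by the source changes at rate
$$
1-\tfrac{17}{16}\cdot19+19=-\tfrac3{16}.
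$$
Theorem 2 applies with $\delta=1/16$. Yet $(17/16)^{11}<1.95$, so all slopes lie in $[1,2^{1/11}]$. The utilities are smooth and strictly concave, the price maps vanish at zero, and every link has a one-link source. The ratio $2^{1/L}$ of [3, 4] therefore implies neither uniqueness nor local stability.

Let $\delta^\star(L,h)$ be the supremum of those $\delta$ for which every regular network with $L$ links, routes of at most $h$ hops, equal gains and heterogeneity at most $\delta$ has a globally asymptotically stable equilibrium. Theorem 1, Lemma 5 and Theorem 2 give the following.

**Corollary 1 (The Threshold).** *For $L\ge4$ and $3\le h\le L$,*
$$
(h+1)^{-(L+1)/2}\le\delta^\star(L,h)\le\min\big\{(\alpha h)^{-L/2},\ 1.46^{\,4-L}\big\}.
$$
*In particular, uniformly in $h$,*
$$
\ln\frac1{\delta^\star(L,h)}=\frac L2\ln h+O(L).
$$
*The same bounds hold if global stability is replaced by uniqueness of the equilibrium. The asymptotic formula also holds when the gains may differ by any fixed factor.*

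### 4.3 Persistent Oscillation

Multiple equilibria are not the only obstruction to global stability.

**Theorem 3 (A Unique Unstable Equilibrium).** *For every $n\ge4$ there is a regular network with $3n$ links, routes of at most three hops, equal gains, logarithmic utilities and heterogeneity at most $3\cdot1.46^{\,4-n}$ that has exactly one equilibrium. All its trajectories are bounded, and from almost every initial price vector the trajectory does not converge.*

*Proof of Theorem 3.* Use the amplifier of Lemma 5(a), with $J=3$, $\sigma=+1$ and $\delta=3/g$.

**1. Instability.** For a nonreal cube root of unity $\omega$, the real part of $1+3\omega$ is $-1/2$. By Lemma 6, we can fix $\mu>0$ such that $A_{\delta\mathbf 1}$ has an eigenvalue with negative real part.

**2. Nonsingularity.** Let $\theta\in[0,\delta]^3$ and $R_\theta^\top u=0$. The amplifier routes give $u=\sum_j\xi_jv^j$, and the closing routes give $\xi_{j+1}=-g\theta_j\xi_j$. Hence $(1+g^3\theta_1\theta_2\theta_3)\xi_j=0$ and $u=0$.

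Since $R=R_0$, every $A_\theta$ is nonsingular. By compactness, we can fix $\eta>0$ such that every $A_\theta+\eta I$ is nonsingular and (14) still has an eigenvalue with negative real part.

**3. Uniqueness.** For $\zeta>0$, take
$$
\psi(p)=\delta\zeta\Big(\tanh\frac{p-1}{\zeta}+\tanh\frac1\zeta\Big).
$$
This function has the required properties, and $0\le\psi\le2\delta\zeta$. As $\zeta\to0$, the map $c-y$ converges locally uniformly to that of the single-protocol network with $\psi=0$. The limiting map has a symmetric positive definite Jacobian on all of $\mathcal P$, so its only zero is $\mathbf 1$. For small $\zeta$, all equilibria lie in one fixed box $[a,1/a]^L$. They therefore tend to $\mathbf 1$ uniformly as $\zeta\to0$.

Let $p$ be an equilibrium. Expanding $y(\mathbf 1)-y(p)=0$ in difference quotients gives
$$
(RK'R_\theta^\top+H')(p-\mathbf 1)=0
$$
for some $\theta\in[0,\delta]^3$. Here $K'$ and $H'$ are diagonal, with entries $w_s/(q_s(p)q_s(\mathbf 1))$. They tend to $K$ and $\eta I$ as $\zeta\to0$. By Step 2 and compactness, the displayed matrix is nonsingular for small $\zeta$. Hence $p=\mathbf 1$. The network is regular by (14).

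**4. Nonconvergence.** Boundedness was shown in Section 2.2, and a convergent trajectory must converge to $\mathbf 1$. By the center-stable manifold theorem [20, Theorem III.7], the points whose forward orbits remain near $\mathbf 1$ lie in a $C^1$ manifold of dimension less than $L$. Every initial point with a convergent trajectory is mapped into this manifold by the time-$k$ map for some integer $k$. These maps are local diffeomorphisms, so such initial points form a set of measure zero. ∎

## 5 Conclusion and Discussion

Viewing the prices seen by different protocols as private multipliers reduces global stability to a gain estimate for the single-protocol network. That gain is finite uniformly over all utilities, capacities and link gains. A bound on heterogeneity depending only on the number of links therefore guarantees global convergence.

For comparable link gains, the best such bound is $h^{-L/2}e^{O(L)}$. At this precision, global stability requires no more than uniqueness does. The worst-case tolerance is nevertheless far smaller than $2^{1/L}-1$, even with three-hop routes.

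### 5.1 Future Work

The sharp order is not determined when the ratio of link gains is unrestricted. The results above place that threshold between $2^{-L4^L}$ and $(\alpha h)^{-L/2}$. The analysis also assumes sources that respond instantaneously and without feedback delay. Finally, the counterexamples use ill-conditioned routing, and it would be useful to identify topologies on which global stability tolerates much more heterogeneity.
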